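\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\setlength\parindent{0pt}
\setlength\parskip{5pt}

\begin{center}
{\Large An elementary proof of moment bounds in the Cox model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 3mm
\noindent ABSTRACT

Durot and Musta (2019a) proved that, on events whose probability tends to one,
the normalized errors of the maximum partial likelihood estimator $\hat\beta_n$
and of the Breslow estimator $\Lambda_n$ have bounded moments of every order.
We give a short proof from first principles. For $\hat\beta_n$ it rests on the
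bound $e^x\le 1+x+x^2$ for $|x|\le1$, Chebyshev's inequality and concavity. For
$\Lambda_n$ we add the Dvoretzky--Kiefer--Wolfowitz inequality. No martingales,
entropy bounds or earlier asymptotic results on the Cox model are used. The
argument yields exponential moments, under fewer assumptions.

\vskip 4mm
\noindent 1. INTRODUCTION

In the regression model of Cox (1972), an event time $X\ge 0$ has, given a
covariate vector $Z\in\R^d$, an absolutely continuous distribution with hazard
rate
\[
\lambda(t|Z)=\lambda_0(t)\,e^{\beta_0'Z}.
\]
The unknowns are $\beta_0\in\R^d$ and $\Lambda_0(t)=\int_0^t\lambda_0(s)\,\dd s$.
The event time is subject to censoring by a variable $C\ge0$ that is
independent of $X$ given $Z$. The data $O_1,\dots,O_n$ are independent copies
of $O=(T,\Delta,Z)$, with $T=\min(X,C)$ and $\Delta=\1_{\{X\le C\}}$.

For a function of $O$, an index $i$, $j$ or $l$ means evaluation at the
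corresponding observation, and $\p_nf=n^{-1}\sum_jf(O_j)$. We write $|x|$ for
the Euclidean norm, $x^{\otimes2}=xx'$, and $A\succeq B$ if $A-B$ is positive
semi-definite. Put
\[
Y(t)=\1_{\{T\ge t\}},\qquad w=e^{\beta_0'Z},\qquad \Phi(t)=\E[Y(t)w],\qquad
\Phi_n(t;\beta)=\p_n\big[Y(t)e^{\beta'Z}\big].
\]
Let $\tau$ be the right end point of the support of $C$. For $t\in[0,\tau]$,
let $m(t)$ and $V(t)$ be the mean and the covariance matrix of $Z$ under the
probability with density $Y(t)w/\Phi(t)$ with respect to $\p$. Our assumptions
are these:
\begin{itemize}
\item[(A1)] $\tau$ is smaller than the right end point of the support of $X$,
and $\p(T=\tau)>0$;
\item[(A2)] $\sup_{|\beta-\beta_0|\le\epsilon}\E\big[|Z|^2e^{2\beta'Z}\big]<\infty$
for some $\epsilon>0$;
\item[(N)] the information matrix $\Sigma=\int_0^\tau V(t)\Phi(t)\lambda_0(t)\,\dd t$
is nonsingular.
\end{itemize}
The first two are (A1) and (A2) of Durot and Musta (2019a). Those authors do
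not list (N), but take it as given when they invert $\Sigma$. It is part of
Condition D of Andersen and Gill (1982), and without it $\hat\beta_n$ is not
well defined (see the remark at the end of Section 3). Durot and Musta also
assume that $\lambda_0$ is continuous and that, for all $q\ge1$,
$\E[e^{q\beta_0'Z}]$ is finite (their (A3)) and $\E[|Z|^{2q}e^{q\beta'Z}]$ is
bounded near $\beta_0$ (their (A4)). We need none of these three conditions.

The maximum partial likelihood estimator $\hat\beta_n$ maximizes
\[
\ell_n(\beta)=\frac1n\sum_{i=1}^n\Delta_i\big\{\beta'Z_i-\log\Phi_n(T_i;\beta)\big\},
\]
which is $1/n$ times the log partial likelihood, up to a term free of $\beta$.
The Breslow estimator of $\Lambda_0$ is
\[
\Lambda_n(t)=\frac1n\sum_{i=1}^n\frac{\Delta_i\1_{\{T_i\le t\}}}{\Phi_n(T_i;\hat\beta_n)}.
\]

Limit distributions for these estimators were found by Tsiatis (1981) and
Andersen and Gill (1982). The moment bounds are due to Durot and Musta (2019a),
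who were motivated by the $L_p$-error of isotonic estimators of $\lambda_0$
(Durot and Musta (2019b)). Their proof takes the convergence of the Hessian of
$\ell_n$ at a random point from Andersen and Gill (1982), and so relies on
consistency and on uniform laws of large numbers. It then bounds the score by
moment inequalities for counting process martingales, and treats $\Lambda_n$ by
two uniform entropy arguments. Because the events in their statements are left
free, one could also derive the bounds from weak convergence, by truncating at
a slowly growing level. That would move all the work into the limit theorems.

Our proof avoids both routes by means of two observations. First, the
estimators involve risk set averages only at the observed times, and through a
further average over those times. Jensen's inequality reduces this to the
single time $T_1$, and conditioning on $O_1$ leaves a sum of independent terms.
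Second, a lower bound on the curvature of $\ell_n$ is enough, and one average
that does not depend on $\beta$ supplies it on a whole ball.

Several ingredients are borrowed. Locating $\hat\beta_n$ by concavity goes back
to Andersen and Gill (1982) and Hjort and Pollard (1993); see Kuchibhotla
(2018) for deterministic bounds on the error in terms of the score. Replacing
risk set averages by their limits to obtain independent terms is familiar from
Lin and Wei (1989) and Kong and Nan (2014). Huang et al.\ (2013) express the
Hessian through pairwise differences, and obtain exponential bounds for bounded
covariates using martingales. The truncation in Lemma~\ref{lem} is a classical
device, see Fuk and Nagaev (1971) and, for a variant, Catoni (2012). We
decompose $\Lambda_n-\Lambda_0$ essentially as Durot and Musta (2019a) do.

\vskip 4mm
\noindent 2. MAIN RESULTS

The first result concerns the regression parameter.

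\begin{theo}\label{th:beta}
Under (A1), (A2) and (N), there are constants $c,K>0$ and events $E_n$ with
$\p(E_n)\to1$ such that $\ell_n$ has a unique maximizer $\hat\beta_n$ on $E_n$
and
\[
\sup_{n\ge1}\E\Big[\1_{E_n}\exp\big(c\sqrt n\,|\hat\beta_n-\beta_0|\big)\Big]\le K .
\]
\end{theo}

Since $x^p\le(p/c)^pe^{cx}$ for $x\ge0$, it follows that
\[
\sup_{n\ge1}\E\Big[\1_{E_n}n^{p/2}|\hat\beta_n-\beta_0|^p\Big]\le K(p/c)^p
\qquad\text{for all }p\ge1,
\]
which contains Theorem 1 of Durot and Musta (2019a). The events are given
explicitly in \eqref{eq:En}, and they also serve for the Breslow estimator.

\begin{theo}\label{th:breslow}
Under (A1), (A2) and (N), and with the same events $E_n$, there are constants
$c,K>0$ such that
\[
\sup_{n\ge1}\E\Big[\1_{E_n}\exp\Big(c\sqrt n\sup_{t\in[0,\tau]}|\Lambda_n(t)-\Lambda_0(t)|\Big)\Big]\le K .
\]
\end{theo}

In the same way, this bounds the moments of all orders and contains Theorem 2
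of Durot and Musta (2019a). Both proofs use the next lemma, which is the first
of the two observations above.

\begin{lemma}\label{lem}
Let $W\ge0$ be a function of $O$ with $\E[W^2]<\infty$. Let $f_t(O)$,
$t\in[0,\tau]$, be real valued and jointly measurable, with $\E[f_t]=0$ and
$|f_t|\le W$ for every $t$. Define
\[
B_n=\Big\{\max_{j\le n}W_j\le\sqrt n\Big\},\qquad
R_n(f)=\frac1n\sum_{i=1}^n\Big|\frac1n\sum_{j=1}^nf_{T_i}(O_j)\Big|.
\]
Then $\p(B_n)\to1$ and
$\E\big[\1_{B_n}e^{\sqrt nR_n(f)}\big]\le2e^{1+\E[W^2]}$ for all $n$.
\end{lemma}

\vskip 4mm
\noindent 3. PROOFS

\begin{proof}[Proof of Lemma \ref{lem}]
We have $\p(B_n^c)\le n\p(W^2>n)\le\E[W^2\1_{\{W^2>n\}}]\to0$. Let
$x_j=f_{T_1}(O_j)/\sqrt n$, so that $|x_j|\le1$ for all $j$ on $B_n$. Then
\[
\E\big[\1_{B_n}e^{\sqrt nR_n(f)}\big]
\le\E\big[\1_{B_n}e^{|x_1+\dots+x_n|}\big]
\le e\sum_{\sigma=\pm1}\E\Big[\prod_{j=2}^n(1+\sigma x_j+x_j^2)\Big].
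\]
The first step uses Jensen's inequality for the average over $i$, and the
symmetry of the observations. The second uses that $1+x+x^2$ is positive on
$\R$ and at least $e^x$ on $[-1,1]$. Given $O_1$, the factors in the product
are independent with mean at most $1+\E[W^2]/n$, which gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:beta}]
\emph{Step 1: an envelope.}
By (A2), $\E[e^{2\beta'Z}]\le e^{2|\beta|}+\E[|Z|^2e^{2\beta'Z}]<\infty$ when
$|\beta-\beta_0|\le\epsilon$. With $r=\epsilon/(2\sqrt d)$ and
$e_1,\dots,e_d$ the coordinate vectors, we get
\begin{equation}\label{eq:int}
\E\big[w^2e^{4r|Z|}\big]\le\sum_{k=1}^d\sum_{\sigma=\pm1}
\E\big[e^{2(\beta_0+\sigma\epsilon e_k)'Z}\big]<\infty .
\end{equation}
Together with (A1), this shows that $0<\Phi(\tau)\le\Phi(t)\le\E[w]<\infty$ on
$[0,\tau]$, and that $m$ and $V$ are bounded there.

Given $Z$, the variable $X$ has density $\lambda_0(t)\,w\,\p(X\ge t|Z)$ and is
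independent of $C$. Hence
\begin{equation}\label{eq:model}
\E[\Delta\varphi(T,Z)]=\int_0^\tau\E[Y(t)\,w\,\varphi(t,Z)]\,\lambda_0(t)\,\dd t
\end{equation}
whenever $\varphi\ge0$ or $\Delta\varphi(T,Z)$ is integrable. In particular,
\begin{equation}\label{eq:Lambda}
\Lambda_0(t)=\E\big[\Delta\1_{\{T\le t\}}/\Phi(T)\big]<\infty,\qquad t\in[0,\tau],
\end{equation}
and $\E[\Delta|Z|^2]\le\Lambda_0(\tau)\E[w|Z|^2]<\infty$. By this and
\eqref{eq:int},
\[
W=1+\Delta|Z|+(1+|Z|)^2we^{r|Z|}
\]
is square integrable. Let $B_n$ be the corresponding event in Lemma~\ref{lem}.

Call a sequence of random variables $\xi_n\ge0$ \emph{small} if
$\sup_n\E[\1_{B_n}e^{c\sqrt n\xi_n}]<\infty$ for some $c>0$. Small sequences
tend to zero in probability. Their positive multiples are small, and so are
their sums, because $e^{x+y}\le e^{2x}+e^{2y}$. Applying Lemma~\ref{lem} to
rescaled coordinates, we see that $R_n(f)$ is small for any centred vector
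valued family $f_t$ bounded by a constant times $W$.

\emph{Step 2: the curvature.}
The Hessian of $\log\Phi_n(t;\cdot)$ at $\beta$ is the covariance matrix of the
distribution that gives $Z_j$ a mass proportional to $Y_j(t)e^{\beta'Z_j}$. The
covariance matrix of a random vector $\zeta$ is
$\frac12\E[(\zeta-\tilde\zeta)^{\otimes2}]$, with $\tilde\zeta$ an independent
copy. Therefore
\begin{equation}\label{eq:hess}
-\nabla^2\ell_n(\beta)=\frac1{2n^3}\sum_{i,j,l}
\frac{\Delta_iY_j(T_i)Y_l(T_i)\,e^{\beta'Z_j}e^{\beta'Z_l}}{\Phi_n(T_i;\beta)^2}\,
(Z_j-Z_l)^{\otimes2},
\end{equation}
and $\ell_n$ is concave. To bound this from below, put $v=we^{-r|Z|}$ and
\[
H_{ijl}=\tfrac12\Delta_iY_j(T_i)Y_l(T_i)\,v_jv_l\,(Z_j-Z_l)^{\otimes2},
\qquad \Gamma_n=\frac1{n^3}\sum_{i,j,l}H_{ijl}.
\]
The entries of $H_{ijl}$ vanish if $j=l$ and are bounded by $W_jW_l$
otherwise, so their second moments are at most $(\E[W^2])^2$. Only $O(n^2)$
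triples repeat an index, and only $O(n^5)$ pairs of triples share one. Thus
$\E[\Gamma_n]\to\Gamma=\E[H_{123}]$, the entries of $\Gamma_n$ have variance
$O(1/n)$, and $\Gamma_n\to\Gamma$ in probability. By \eqref{eq:model} and the
same covariance formula,
\[
\Sigma=\E[\Delta V(T)]=\E\big[H_{123}\,e^{r|Z_2|+r|Z_3|}/\Phi(T_1)^2\big].
\]
If $u'\Gamma u=0$, then $u'H_{123}u=0$ almost surely and so $u'\Sigma u=0$.
By (N), $\Gamma$ is therefore positive definite. Since also $\E[Y(\tau)v]>0$
and $\E[W]<\infty$, we can fix $a>0$ such that
\[
D_n=\big\{\Gamma_n\succeq aI,\quad \p_n[Y(\tau)v]\ge a,\quad \p_nW\le1/a\big\}
\]
has probability tending to one. For $|\beta-\beta_0|\le r$ we have
$v\le e^{\beta'Z}\le W$. So on $D_n$, for all such $\beta$ and all
$t\in[0,\tau]$, we obtain with \eqref{eq:hess} that
\begin{equation}\label{eq:curv}
a\le\Phi_n(t;\beta)\le1/a\qquad\text{and}\qquad
-\nabla^2\ell_n(\beta)\succeq a^2\Gamma_n\succeq a^3I .
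\end{equation}

\emph{Step 3: the score.}
Let $g_t=Y(t)\,w\,(Z-m(t))$ and $f=\Delta(Z-m(T))$, the latter viewed as a
family that is constant in $t$. Both are bounded by a constant times $W$. The
definition of $m$ gives $\E[g_t]=0$, and then \eqref{eq:model} gives
$\E[f]=\int_0^\tau\E[g_t]\lambda_0(t)\,\dd t=0$. Adding and subtracting
$m(T_i)$ in the $i$th term of the score $U_n=\nabla\ell_n(\beta_0)$, we find
\[
U_n=\p_nf-\frac1n\sum_{i=1}^n\frac{\Delta_i}{\Phi_n(T_i;\beta_0)}\,
\frac1n\sum_{j=1}^ng_{T_i}(O_j).
\]
By \eqref{eq:curv}, $\1_{D_n}|U_n|\le R_n(f)+R_n(g)/a$, so $\1_{D_n}|U_n|$ is
small. In particular $\p(E_n)\to1$, where
\begin{equation}\label{eq:En}
E_n=B_n\cap D_n\cap\{|U_n|<a^3r\}.
\end{equation}

\emph{Step 4: conclusion.}
On $E_n$, concavity and \eqref{eq:curv} give, for every unit vector $u$,
\[
\frac{\dd}{\dd s}\,\ell_n(\beta_0+su)\le|U_n|-a^3\min(s,r)<0
\qquad\text{for }s>|U_n|/a^3 .
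\]
Hence $\ell_n$ attains its maximum, and does so only in the ball
$|\beta-\beta_0|\le|U_n|/a^3$. This radius is less than $r$, so $\ell_n$ is
strictly concave on the ball and the maximizer is unique. Finally,
$\1_{E_n}|\hat\beta_n-\beta_0|\le\1_{D_n}|U_n|/a^3$ is small. As
$E_n\subset B_n$, this is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:breslow}]
We compare both $\Lambda_n$ and $\Lambda_0$ with
\[
\tilde\Lambda_n(t)=\p_n\big[\Delta\1_{\{T\le t\}}/\Phi(T)\big].
\]
The family $h_t=Y(t)w-\Phi(t)$ is centred and bounded by a constant times $W$.
On $E_n$, the ball $|\beta-\beta_0|\le r$ contains $\hat\beta_n$, and on this
ball the gradient of $\Phi_n(t;\cdot)$ has norm at most $\p_nW\le1/a$. Thus
$|\Phi_n(t;\hat\beta_n)-\Phi(t)|\le|\hat\beta_n-\beta_0|/a+|\p_nh_t|$, and
\eqref{eq:curv} yields
\begin{equation}\label{eq:first}
\1_{E_n}\sup_{t\in[0,\tau]}|\Lambda_n(t)-\tilde\Lambda_n(t)|
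\le\frac{\1_{E_n}}n\sum_{i=1}^n\frac{|\Phi_n(T_i;\hat\beta_n)-\Phi(T_i)|}{a\,\Phi(\tau)}
\le\frac{\1_{E_n}|\hat\beta_n-\beta_0|/a+R_n(h)}{a\,\Phi(\tau)} .
\end{equation}
This is small by Theorem~\ref{th:beta} and Lemma~\ref{lem}.

Next, let $Q$ be the law of $\Delta T+(1-\Delta)(\tau+1)$, let $Q_n$ be its
empirical version, and put $\kappa_n=\sup_x|(Q_n-Q)((-\infty,x])|$. The
inequality of Dvoretzky, Kiefer and Wolfowitz (1956), with the constant of
Massart (1990), states that for any law $Q$ on $\R$,
\[
\p(\sqrt n\,\kappa_n>x)\le2e^{-2x^2},\qquad x>0,\ n\ge1 .
\]
So $\kappa_n$ is small. By \eqref{eq:Lambda} and Fubini's theorem,
\[
\tilde\Lambda_n(t)-\Lambda_0(t)=\int_{[0,t]}\frac{\dd(Q_n-Q)}{\Phi}
=\int_0^{1/\Phi(\tau)}(Q_n-Q)\big(\{x\in[0,t]:1/\Phi(x)>s\}\big)\,\dd s .
\]
The sets on the right are intervals because $\Phi$ is monotone. Hence
$\sup_{t\in[0,\tau]}|\tilde\Lambda_n(t)-\Lambda_0(t)|\le2\kappa_n/\Phi(\tau)$
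is small, and adding \eqref{eq:first} finishes the proof.
\end{proof}

\begin{rem}
Condition (N) excludes no case in which $\hat\beta_n$ is well defined. Suppose
that $u'\Sigma u=0$ for some $u\ne0$. By \eqref{eq:model}, both
$\E[\Delta_1(u'Z_1-u'm(T_1))^2]$ and
$\E[\Delta_1Y_2(T_1)w_2(u'Z_2-u'm(T_1))^2/\Phi(T_1)]$ equal $u'\Sigma u$. So,
almost surely, $u'Z_j=u'Z_i$ whenever $\Delta_iY_j(T_i)=1$. Then $\ell_n$ is
constant on every line parallel to $u$ and has no unique maximizer.
\end{rem}

\vskip 4mm
\noindent BIBLIOGRAPHY

Andersen, P. K. and Gill, R. D. (1982), Cox's regression model for counting
processes: a large sample study. {\it Ann. Statist.}, {\bf 10}, 1100--1120.

Catoni, O. (2012), Challenging the empirical mean and empirical variance: a
deviation study. {\it Ann. Inst. Henri Poincar\'e Probab. Stat.}, {\bf 48},
1148--1185.

Cox, D. R. (1972), Regression models and life-tables.
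{\it J. Roy. Statist. Soc. Ser. B}, {\bf 34}, 187--220.

Durot, C. and Musta, E. (2019a), Results on standard estimators in the Cox
model. arXiv:1908.07456.

Durot, C. and Musta, E. (2019b), On the $L_p$-error of the Grenander-type
estimator in the Cox model. arXiv:1907.06933.

Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956), Asymptotic minimax
character of the sample distribution function and of the classical multinomial
estimator. {\it Ann. Math. Statist.}, {\bf 27}, 642--669.

Fuk, D. Kh. and Nagaev, S. V. (1971), Probability inequalities for sums of
independent random variables. {\it Theory Probab. Appl.}, {\bf 16}, 643--660.

Hjort, N. L. and Pollard, D. (1993), Asymptotics for minimisers of convex
processes. Preprint, arXiv:1107.3806.

Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013), Oracle
inequalities for the lasso in the Cox model. {\it Ann. Statist.}, {\bf 41},
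1142--1165.

Kong, S. and Nan, B. (2014), Non-asymptotic oracle inequalities for the
high-dimensional Cox regression via lasso. {\it Statist. Sinica}, {\bf 24},
25--42.

Kuchibhotla, A. K. (2018), Deterministic inequalities for smooth M-estimators.
arXiv:1809.05172.

Lin, D. Y. and Wei, L. J. (1989), The robust inference for the Cox proportional
hazards model. {\it J. Amer. Statist. Assoc.}, {\bf 84}, 1074--1078.

Massart, P. (1990), The tight constant in the Dvoretzky--Kiefer--Wolfowitz
inequality. {\it Ann. Probab.}, {\bf 18}, 1269--1283.

Tsiatis, A. A. (1981), A large sample study of Cox's regression model.
{\it Ann. Statist.}, {\bf 9}, 93--108.

\end{document}
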